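# A sharp width threshold in the hidden manifold model with smooth increasing non-linearities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden manifold model, inputs in $\mathbb R^p$ are generated from a latent vector in $\mathbb R^d$, and the label depends on a single latent direction. Gerace, Loureiro, Krzakala, Mézard and Zdeborová computed the error at which linear classifiers saturate on these data, and asked whether hidden units can lower it. We determine how many units are needed to remove it. We work in the limit $d/p\to\gamma\in(0,1)$, with Gaussian or Haar-orthogonal features and a class of smooth, increasing, curved non-linearities that includes erf and tanh. For small fixed $\delta>0$, the best generalisation error of a network with $(1-\delta)d$ units in its first layer is $\exp(-\Theta(1/\delta))$ with high probability, for both regression and classification. With $d$ units it is zero. The lower bound allows arbitrary real weights and arbitrary measurable processing after the first layer. If the first layer is instead frozen at random Gaussian weights, the error is at least a fixed power of $\delta$.

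## 1 Introduction

Data that lie on a low-dimensional manifold are expected to be learnable by small networks. It is less clear which dimension should set the size of the network: that of the ambient space, that of the manifold, or the number of latent coordinates on which the label depends.

The hidden manifold model [2] separates these three quantities. Gerace et al. [1] used the replica method to compute its learning curves for generalised linear predictors, with labels depending on one latent direction. For the non-linearity erf and $d/p=0.1$, they found that square-loss classification saturates at error $0.0325$ as the number of samples grows. They left open whether hidden variables in the network improve on this [1, Sec. 3.3].

With $d$ hidden units the answer is easily yes, since one can invert the non-linearity on $d$ coordinates and recover the latent vector. This looks wasteful, because only one latent coordinate is wanted. We show that for erf and similar non-linearities no fixed fraction of these units can be saved if the error is to vanish. We also find how the error behaves just below the threshold.

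### 1.1 The model

A sample is generated as
$$c\sim\mathcal N(0,I_d),\qquad x=\sigma(F^\top c)\in\mathbb R^p,\qquad y=f^0(\theta\cdot c),$$
where $\sigma$ acts component-wise and $\theta$ is a unit vector independent of $F\in\mathbb R^{d\times p}$. We take $f^0=\mathrm{id}$ and $k=0$ for regression, and $f^0=\mathrm{sign}$ and $k=1$ for classification. Throughout, $d,p\to\infty$ with $d/p\to\gamma\in(0,1)$. "With high probability" means with probability tending to one in this limit.

**Features:** Let $G\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries. We treat the two random ensembles of [1]: Gaussian features $F=G$, and orthogonal features $F=\sqrt{p/d}\,(GG^\top)^{-1/2}G$.

**Non-linearity:** We assume that $\sigma\in C^3(\mathbb R)$ and that, for some $L\ge1$, all $t\in\mathbb R$ and all $s>0$,
$$
\begin{gathered}
0<\sigma'(t)\le L,\qquad |\sigma''(t)|,\ |\sigma'''(t)|\le L,\\
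|\sigma''(t)|\le L\sqrt{1+t^2}\,\sigma'(t),\qquad \mathbb P(|\sigma''(Z)|\le s)\le Ls^{1/L},
\end{gathered}\tag{1.1}
$$
where $Z\sim\mathcal N(0,1)$. Examples are erf, tanh, arctan and softplus. For each of them $|\sigma''(t)|$ is at least a constant times $|t|e^{-t^2}$, which gives the last condition.

**Networks:** For a first layer $W\in\mathbb R^{K\times p}$, define
$$\epsilon(W)=\inf_{g}\frac1{4^k}\,\mathbb E_c\big(y-g(Wx)\big)^2,\qquad \epsilon^\star_K=\inf_W\epsilon(W),$$
where $g:\mathbb R^K\to\mathbb R$ ranges over all Borel functions. Both $W$ and $g$ may depend on $F$ and $\theta$. Thus $\epsilon_K^\star$ bounds from below the error of every network that reads its input only through $K$ first-layer units, whatever its depth, activations, biases, training algorithm or sample size.

### 1.2 Contributions and related work

Under the assumptions of Section 1.1 we prove the following, with high probability.

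- For each fixed $\delta>0$, the error at width $(1-\delta)d$ stays bounded away from zero as $d\to\infty$.
- For small fixed $\delta$, the optimal error at this width is $\exp(-\Theta(1/\delta))$. One hidden layer with activation $\sigma^{-1}$ attains this order of the exponent.
- A frozen Gaussian first layer of the same width has error at least $\delta^{O(1)}$.

The closest earlier results concern a bounded number of units. Gaussian equivalence for $K=O(1)$ was developed in [2,3]. The universality underlying [1] was proved under regularity assumptions by Hu and Lu [4] and by Montanari and Saeed [5]. These results do not cover arbitrary first layers of width proportional to $d$, and Section 3.2 shows that the Gaussian model gives the wrong answer there.

Our problem can also be viewed as compressed sensing of one scalar under a generative prior. The lower bounds of [6,7] concern robust recovery of the whole signal for specially constructed generators, and fix the number of measurements at best up to constants. Here the generator is random, the measurements are exact, and the threshold has leading constant one. We know of no earlier result locating it.

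Our construction rests on sparse approximation in a random dictionary, which Nakanishi-Ohno et al. [8] analysed by the replica method. We prove the estimate that we need. Shmalo [9] determined the exponential scale of a related quantity, the least singular value over all square submatrices of a Gaussian matrix.

Several ideas in the proofs are borrowed. The distinction between sparse and spread vectors follows Rudelson and Vershynin [10]. Polynomial approximation followed by Bézout's theorem comes from Yomdin's quantitative Sard theory [11]. Amplifying a second-moment bound by concentration follows Frieze [12]. The last step of the lower bound is a Cramér–Rao argument using Gaussian integration by parts [13].

## 2 Main analytical results

### 2.1 Generalisation error as a function of the width

Write $H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$.

**Theorem 1.** *Let $d/p\to\gamma\in(0,1)$, let $F$ be Gaussian or orthogonal, and let $\sigma$ satisfy (1.1). Set $K=\lfloor(1-\delta)d\rfloor$, with $\delta$ fixed as $d\to\infty$. The following hold for both tasks.*

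1. *There is $C=C(\gamma,\sigma)$ such that, for every $\delta\in(0,\frac12]$, with high probability*
$$\epsilon_K^\star\ge e^{-C/\delta}.$$
2. *For every $0<h<H(\gamma)/\gamma$ and every $\delta\le\delta_0(\gamma,h)$, with high probability*
$$\epsilon_K^\star\le e^{-(2-k)h/\delta}.$$
*This bound is attained by a network $x\mapsto f^0\big(\sum_{i\in I}z_i\,\sigma^{-1}(x_i)\big)$ with $|I|\le K$.*
3. *Almost surely, $\epsilon_d^\star=0$.*

Since $\epsilon_K^\star$ is non-increasing in $K$, part 1 also covers all smaller widths. We do not match the constants in the two exponents. Part 2 is an existence statement and does not supply an efficient training algorithm.

**Sketch of derivation.** Let $S$ be the row space of $W$, and let $D=\mathrm{diag}(\sigma'(F^\top c))$. To first order, $Wx$ detects a displacement of $c$ only through its projection on the subspace $FDS$. We show that, for every $S$ and all but exponentially few $c$, the vector $\theta$ stays away from this subspace.

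The reason is curvature. If $FDa$ is close to $\theta$, then $a$ must be spread over almost $d$ coordinates at least. The derivative of $FDa$ with respect to $c$ then has rank almost $d$. Adjusting $a$ within $S$ can cancel only $K$ of these directions, and a counting argument turns the remaining ones into a probability bound (Appendix C).

We then construct a vector field that changes $\theta\cdot c$ at unit speed, leaves $Wx$ unchanged, and has Gaussian divergence bounded in $L^2$ independently of $d$. No function of $Wx$ can follow the label along such a field (Appendix D).

For the upper bound, there are exponentially many sets of $K$ columns of $F$, and each spans a subspace of codimension about $\delta d$. One of these subspaces passes within $e^{-h/\delta}$ of $\theta$ (Appendix F).

### 2.2 Random first layers

The exponentially small error of Theorem 1 is not available to a frozen Gaussian layer.

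**Theorem 2.** *In the setting of Theorem 1, let $W\in\mathbb R^{K\times p}$ have independent standard Gaussian entries, independent of $F$ and $\theta$. There is $C=C(\gamma,\sigma)$ such that, for every fixed $\delta\in(0,\frac12]$, with high probability $\epsilon(W)\ge\delta^{C}$.*

## 3 Applications of the bounds

### 3.1 The plateau of linear classification

Let $K(\epsilon)$ be the least width with $\epsilon^\star_K\le\epsilon$. For each small fixed $\epsilon$, Theorem 1 gives with high probability
$$\frac1{C\log(1/\epsilon)}\le1-\frac{K(\epsilon)}d\le\frac{C}{\log(1/\epsilon)}.$$
This applies to the example of [1], where $\sigma=\mathrm{erf}$ and $\gamma=0.1$. The value $0.0325$ can be beaten while saving a fixed fraction of the $d$ units. Vanishing error requires $(1-o(1))d$ of them.

At width $d$, small error can also be learned without knowing $F$. The labels are linearly separable in the $d$ features $\sigma^{-1}(x_1),\dots,\sigma^{-1}(x_d)$. By the standard VC bound, any linear separator of $n\ge2d$ training samples has error $O((d/n)\log(n/d))$ with high probability.

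### 3.2 The range of Gaussian equivalence

The Gaussian equivalent model of [1] replaces $x$ by $\kappa_0\mathbf 1+\kappa_1F^\top c+\kappa_\star z$, where $z$ is independent Gaussian noise and $\kappa_\star>0$. In that model the conditional law of $\theta\cdot c$ depends on the input through one linear form. Its variance is
$$\theta^\top\big(I+\kappa_1^2FF^\top/\kappa_\star^2\big)^{-1}\theta,$$
which is bounded away from zero.

The Gaussian model therefore predicts the same positive optimal error at every width $K\ge1$. By part 2 of Theorem 1, this prediction fails at width $(1-\delta)d$ for small $\delta$.

### 3.3 The role of the non-linearity

Some curvature and some regularity are both necessary for a width threshold. If $\sigma$ is the identity, one unit computes $\theta\cdot c$ exactly. If $\sigma=\mathrm{sign}$, the single number $\sum_i2^{-i}x_i$ determines $x$, so $\epsilon^\star_K$ does not depend on $K\ge1$.

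On the other hand, any small amount of curvature can be enough. The function $\sigma(t)=t+a\tanh t$ satisfies (1.1) for every fixed $a>0$.

# Appendix

## A Definitions and notations

Norms are Euclidean or operator norms, and $\circ$ is the entrywise product. Singular values are ordered as $s_1\ge s_2\ge\cdots$. We use the inequality $s_j(X+Y)\ge s_{j+r}(X)$, valid when $\operatorname{rank}Y\le r$.

The letter $C$ denotes constants depending only on $\gamma$ and $\sigma$. The terms $o(1)$ and $e^{-\Omega(d)}$ may also depend on fixed parameters such as $\delta$, but they are uniform in $W$. We always take $d$ sufficiently large.

The columns of $F$ are $f_1,\dots,f_p$, and $\mathbb R^B$ is the space of vectors supported on $B$. Put
$$u=F^\top c,\qquad D=D(c)=\mathrm{diag}(\sigma'(u_i)),\qquad m=\lfloor\delta d/16\rfloor.$$

Fix $\zeta=\delta^{C_1}$, with $C_1$ so large that $4\zeta^2+L(2\zeta)^{1/L}\le\gamma\delta/64$ for all $\delta\le\frac12$. The *exceptional coordinates* are
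$$B(c)=\{i:\ |u_i|>1/\zeta\ \text{ or }\ |\sigma''(u_i)|<\zeta\}.$$
By (1.1),
$$\sigma'(u_i)\ge\zeta^2/(2L)\qquad\text{for }i\notin B(c).\tag{A.1}$$

Given a subspace $S\subset\mathbb R^p$, call $c$ *$\eta$-regular for $S$* if $\|c\|\le2\sqrt d$ and
$$\|Fz+t\theta\|\ge\eta\,\|(z,t)\|\qquad\text{for all }z\in D(c)S+\mathbb R^{B(c)},\ t\in\mathbb R.\tag{A.2}$$

## B Properties of the feature matrix

**Lemma 3.** *There is $C_0=C_0(\gamma)\ge1$ such that, for fixed $\delta\in(0,\frac12]$ and $\beta\in(0,1)$, the following hold with high probability.*

- **(F1)** *All $d$ singular values of $F$ lie in $[1/C_0,C_0]$, and $\max_i|\,\|f_i\|-1|\le d^{-1/4}$.*
- **(F2)** *If $z$ has at most $d-m$ non-zero entries, then $\|Fz+t\theta\|\ge e^{-C_0/\delta}\|(z,t)\|$ for all $t$.*
- **(F3)** *If $b\in\mathbb R^p$ satisfies $\|b\|\le L\sqrt d$ and has at least $d-2m$ entries of modulus at least $\beta$, then*
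$$s_{d-9m}\big(F\,\mathrm{diag}(b)F^\top\big)\ge\delta^2\beta/C_0.$$

*Proof of (F1).* The extreme singular values of $G$ converge to $\gamma^{-1/2}\pm1$. Hence in both ensembles $F=PG$, with $\|P\|$ and $\|P^{-1}\|$ bounded in terms of $\gamma$ with high probability. The squared column norms are rescaled chi-squared or beta variables, so the second claim follows from their standard tail bounds.

*Proof of (F2).* Fix $I$ with $|I|=d-m$. The Gaussian tail bound [14, Prop. A.3] gives
$$\mathbb P\big(s_{\min}(G_I)\le s\big)\le\Big(\frac{eds}{m+1}\Big)^{m+1}.$$
The span of $F_I$ is uniformly distributed and independent of $\theta$. So the spherical tail bound [15, Lemma 2.2] gives
$$\mathbb P\big(\operatorname{dist}(\theta,\operatorname{span}F_I)\le s\big)\le(eds^2/m)^{m/2}.$$
For $s=e^{-C/\delta}$, with $C$ large in terms of $\gamma$, both bounds are at most $4^{-p}$. With high probability, neither event occurs for any $I$. For $z$ supported on $I$, the quantity $X=\|Fz+t\theta\|$ then satisfies $|t|\le X/s$ and $\|z\|\le C(X+|t|)/s$. This proves (F2).

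*Proof of (F3).* It suffices to treat $G$. Put $\vartheta=\delta/16$ and $R=L\sqrt{2/\vartheta}$. Clipping the entries of $b$ to $[-R,R]$ changes at most $m$ of them, and so changes the matrix by rank at most $m$. Let $\mathcal B$ be the set of $b\in[-R,R]^p$ with at least $d-2m$ entries of modulus at least $\beta$. Define
$$\varepsilon=\vartheta^2\beta/2,\qquad\varphi(t)=\frac{\varepsilon^2}{t^2+\varepsilon^2},\qquad X_b=\frac1d\operatorname{Tr}\varphi\big(G\,\mathrm{diag}(b)G^\top\big).$$
We show that $\sup_{\mathcal B}X_b\le3.5\,\vartheta$ with high probability. Then at most $7\vartheta d\le8m$ eigenvalues lie in $[-\varepsilon,\varepsilon]$, and (F3) follows.

First take a deterministic sequence $b\in\mathcal B$ whose empirical distribution converges to $\rho$. Then $\rho(|t|\ge\beta)\ge\gamma(1-2\vartheta)$. By Silverstein and Bai [16], whose theorem allows diagonal entries of either sign, the spectral measure converges. The Stieltjes transform $g$ of the limit, evaluated at $i\varepsilon$, satisfies
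$$1+i\varepsilon g=\frac1\gamma\int\frac{tg}{1+tg}\,d\rho(t)=Ag+Q,$$
where
$$A=\frac1\gamma\int\frac{t\,d\rho}{|1+tg|^2},\qquad Q=\frac1\gamma\int\frac{|tg|^2\,d\rho}{|1+tg|^2}$$
are real. Moreover $X_b\to X:=\varepsilon\operatorname{Im}g>0$.

Multiplying the equation by $\bar g$ and taking imaginary parts gives
$$1-Q=\varepsilon|g|^2/\operatorname{Im}g\ge X.$$
For $|t|\ge\beta$ we have $|tg|^2/|1+tg|^2\ge1-2/(\beta|g|)$, so $Q\ge1-2\vartheta-2/(\beta|g|)$. Since $|g|\ge X/\varepsilon$, we obtain $X\le2\vartheta+\vartheta^2/X$. Hence $X\le3\vartheta$.

It remains to make this uniform in $b$. On the set $\{\|G\|\le\gamma^{-1/2}+2\}$, the Hoffman–Wielandt inequality shows that $X_b$ is $O(d^{-1/2})$-Lipschitz in the Frobenius norm of $G$. Extend it to a $[0,1]$-valued function $\tilde X_b$ of all matrices, with the same Lipschitz constant. Applying the preceding bound along subsequences gives $\limsup_d\sup_{\mathcal B}\mathbb E\tilde X_b\le3\vartheta$.

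The entries of $G$ have variance $1/d$, so Gaussian concentration bounds the probability of any fixed deviation of $\tilde X_b$ by $e^{-\Omega(d^2)}$. On the same set of $G$, the function $X_b$ is $O(1)$-Lipschitz in $b$ for the supremum norm. A union bound over a fine net of $\mathcal B$, of size $e^{O(d)}$, completes the proof. ∎

**Lemma 4.** *If (F1) holds, then $\mathbb P_c(|B(c)|>m)\le e^{-\Omega(d)}$.*

*Proof.* Since $\sigma''$ is Lipschitz, there is a Lipschitz $\phi:\mathbb R\to[0,1]$ with two properties. It equals one if $|t|>1/\zeta$ or $|\sigma''(t)|<\zeta$. It vanishes if $|t|\le1/(2\zeta)$ and $|\sigma''(t)|\ge2\zeta$.

The choice of $\zeta$ gives $\mathbb E\phi(Z)\le\gamma\delta/64$. Thus $\sum_i\phi(u_i)$ dominates $|B(c)|$, has mean at most $m/2$, and is $O(\sqrt d)$-Lipschitz in $c$. Gaussian concentration gives the claim. ∎

## C Regularity for every first layer

Set
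$$\mu=e^{-C_0/\delta},\qquad\zeta'=\frac{\zeta^2}{16L},\qquad\beta=\frac{\sqrt\gamma\,\mu\zeta\zeta'}{9C_0L},\qquad\tau=\frac{\delta^2\beta}{C_0}.$$
Each of these numbers is at least $e^{-C/\delta}$. Fix $F$ and $\theta$ satisfying (F1)–(F3) with this $\beta$.

**Proposition 5.** *There is $C_2=C_2(\gamma,\sigma)$ such that, with $\eta=e^{-C_2/\delta}$, every subspace $S$ of dimension at most $(1-\delta)d$ satisfies*
$$\mathbb P_c(c\text{ is not }\eta\text{-regular for }S)\le e^{-\Omega(d)}.$$

*Proof.* Put $\ell=\sqrt\eta$ and $\lambda=2C_0L\eta$. Take $C_2$ large enough that
$$L\eta\le\zeta^2/(4L),\qquad L\ell\le\zeta/2,\qquad\lambda\le\mu\zeta'.\tag{C.1}$$

**Step 1: a piecewise linear model.** Let $q$ interpolate $\sigma'$ linearly at the knots $j\ell$, $|j|\le\lceil1/(\zeta\ell)\rceil$, and be constant beyond the extreme knots. There are at most $5/(\zeta\ell)$ knots. We have $0<q\le L$ and, away from the knots, $|q'|\le L$. On $[-1/\zeta,1/\zeta]$, again away from the knots,
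$$|q-\sigma'|\le L\eta,\qquad|q'-\sigma''|\le L\ell.\tag{C.2}$$
We discard the null set of $c$ for which some $u_i$ is a knot.

Fix $B$ with $|B|\le m$. Let $E=(S+\mathbb R^B)\times\mathbb R$, whose dimension is $N\le d-14m$. Let $Q(c)$ be diagonal, with entries $q(u_i)$ for $i\notin B$ and $1$ for $i\in B$. Define
$$J(c):E\to\mathbb R^d,\qquad J(c)(a,t)=FQ(c)a+t\theta.$$

Suppose that $B(c)=B$ and that (A.2) fails at $(z,t)$. There is $a\in S+\mathbb R^B$ with $z_i=\sigma'(u_i)a_i$ off $B$ and $z_i=a_i$ on $B$. Normalise so that $\|(a,t)\|=1$. Then $\|(z,t)\|\le L$ and $\|Qa-z\|\le L\eta$. It follows that $s_{\min}(J(c))\le\lambda$.

**Step 2: selecting an approximate null vector.** Fix a $\frac12$-net of the unit sphere of $E$, with at most $5^d$ points. For a point $w_0$ of the net, define
$$w(c)=\lambda^2(\lambda^2I+J^\top J)^{-1}w_0,\qquad r(c)=J(c)w(c).$$
For all $c$ we have $\|w\|\le1$ and $\|r\|\le\lambda/2$.

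Suppose that $s_{\min}(J(c))\le\lambda$, and let $v$ be a corresponding unit right singular vector. Some net point satisfies $w_0\cdot v\ge7/8$, and for it $w\cdot v\ge7/16$. It therefore suffices to bound the probability of each event
$$\mathcal E(B,w_0)=\{B(c)=B,\ \|w(c)\|\ge1/4\}.$$

**Step 3: the residual varies in many directions.** We claim that on $\mathcal E(B,w_0)$ the Jacobian of $r$ satisfies
$$s_m(\nabla r)\ge\tau/\sqrt d.\tag{C.3}$$

Write $w=(a,t)$ and $z=Qa$. By (A.1), (C.1) and (C.2), $\|(z,t)\|\ge\zeta'$. Split $z=z^\sharp+z^\flat$, where $z^\sharp$ keeps the $d-m$ entries of largest modulus. By (F1) and (F2),
$$\frac{\mu\zeta'}2\ge\|r\|\ge\mu\|(z^\sharp,t)\|-C_0\|z^\flat\|\ge\mu\zeta'-2C_0\|z^\flat\|.$$
Thus $\|z^\flat\|\ge\mu\zeta'/(4C_0)$. Each of the $d-m$ retained entries has modulus at least $\|z^\flat\|/\sqrt p$. Also $|a_i|\ge|z_i|/L$ for every $i$.

Set $b_i=\sqrt d\,a_iq'(u_i)$ off $B$, and $b_i=0$ on $B$. Off $B$ we have $|q'(u_i)|\ge\zeta/2$. Hence at least $d-2m$ entries of $b$ have modulus at least $\beta$, and $\|b\|\le L\sqrt d$. Differentiating $r=Jw$ gives
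$$\nabla r=d^{-1/2}F\,\mathrm{diag}(b)F^\top+J\nabla w.$$
The last term has rank at most $N$, and $m+N\le d-9m$. So (F3) gives (C.3).

**Step 4: counting preimages.** By the Cauchy–Binet formula and (C.3), the squares of the $m\times m$ minors of $\nabla r$ sum to at least $(\tau^2/d)^m$. There are at most $4^d$ such minors. Hence, on $\mathcal E(B,w_0)$, some sets $I,I'$ of size $m$ satisfy
$$\Big|\det\frac{\partial r_{I'}}{\partial c_I}\Big|\ge2^{-d}(\tau/\sqrt d)^m.\tag{C.4}$$

Fix $I$, $I'$ and the coordinates of $c$ outside $I$. Consider the map $\Phi:c_I\mapsto r_{I'}$ from $\mathbb R^m$ to $\mathbb R^m$. The knots define at most $5p/(\zeta\ell)$ hyperplanes. These cut $\mathbb R^m$ into at most $\big(5ep/(\zeta\ell m)\big)^m$ open cells, on each of which $J$ is affine in $c_I$.

On one cell, $\Phi(c_I)=\xi$ is equivalent to the following system in $(c_I,w)$:
$$(\lambda^2I+J^\top J)w=\lambda^2w_0,\qquad(Jw)_{I'}=\xi.$$
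It has $N+m\le d$ equations of degree at most three, in as many unknowns. By the Schur complement formula, its Jacobian determinant at a solution is $\pm\det(\lambda^2I+J^\top J)\det\nabla\Phi$. Bézout's bound on non-degenerate solutions therefore allows at most $3^d$ preimages of $\xi$ per cell with $\det\nabla\Phi\ne0$.

The image of $\Phi$ lies in the ball of radius $\lambda$, whose volume is at most $(2\pi e\lambda^2/m)^{m/2}$. The area formula gives
$$\int|\det\nabla\Phi|\,dc_I\le3^d\Big(\frac{5ep}{\zeta\ell m}\Big)^m\Big(\frac{2\pi e\lambda^2}{m}\Big)^{m/2}.$$
The density of $c_I$ is at most $(2\pi)^{-m/2}$, and $\lambda/\ell=2C_0L\sqrt\eta$. Consequently (C.4) has probability at most
$$6^d\Big(\frac{C\sqrt\eta}{\delta^2\zeta\tau}\Big)^m.$$

Sum this over the at most $2^p\,5^d\,4^d$ choices of $B,w_0,I,I'$. The number $\delta^2\zeta\tau$ is at least $e^{-C/\delta}$ and does not depend on $\eta$. Also $m/\delta\ge d/17$. So the sum is at most $e^{-d}$ once $C_2$ is large enough. Lemma 4 and the bound $\mathbb P(\|c\|>2\sqrt d)\le e^{-\Omega(d)}$ finish the proof. ∎

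## D From regularity to the generalisation error

**Proposition 6.** *Fix $\eta\in(0,1)$ and assume (F1). Let $S$ be the row space of $W$. If $c$ is $\eta$-regular for $S$ with probability $1-e^{-\Omega(d)}$, then*
$$\epsilon(W)\ge(\zeta\eta)^6/C.$$

Lemma 3 and Propositions 5 and 6 together prove part 1 of Theorem 1.

*Proof.* Let $\mathcal G$ be the set of $\eta$-regular points, and let $U=\{c:\operatorname{dist}(c,\mathcal G)<d^{-2}\}$. Define
$$M_i=\sqrt{1+u_i^2},\qquad M=\mathrm{diag}(M_i),\qquad\psi_i=\sigma''(u_i)/\sigma'(u_i),$$
so that $|\psi_i|\le LM_i$. To absorb the growth of $\psi$, we use the $c$-dependent norm
$$\|h\|_A^2=h^\top Ah=\|h\|^2+\|MF^\top h\|^2,\qquad A=I+FM^2F^\top.$$

**Step 1: solving linear constraints.** We claim that there is $\Lambda=C/(\zeta\eta)\ge1$ with the following property. For every $c\in U$ and $(r,s)\in\mathbb R^p\times\mathbb R$, some $h\in\mathbb R^d$ satisfies
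$$F^\top h-r\perp DS,\qquad\theta\cdot h=s,\qquad\|h\|_A\le\Lambda\|(Mr,s)\|.\tag{D.1}$$

Choose $c_0\in\mathcal G$ within $d^{-2}$ of $c$, and put $B=B(c_0)$. Between these two points, each $u_i$ is $O(\sqrt d)$ and changes by $O(d^{-2})$. By (1.1), $D(c)D(c_0)^{-1}=I+o(1)$ in operator norm. So (A.2) holds on $D(c)S+\mathbb R^B$ with $\eta/2$ in place of $\eta$.

The adjoint of the map $(z,t)\mapsto Fz+t\theta$ on this space is therefore onto, with a right inverse of norm at most $2/\eta$. This gives $h$ with
$$F^\top h-r\perp DS+\mathbb R^B,\qquad\theta\cdot h=s,\qquad\|h\|\le(2/\eta)\|(r,s)\|.$$
On $B$ we have $f_i\cdot h=r_i$, and off $B$ we have $M_i\le3/\zeta$. Hence $\|MF^\top h\|\le\|Mr\|+3C_0\|h\|/\zeta$, which proves (D.1).

**Step 2: a vector field invisible to the first layer.** For $c\in U$, let $v(c)$ minimise $\|v\|_A$ subject to
$$F^\top v\perp DS,\qquad\theta\cdot v=1.$$
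By (D.1), $\|v\|_A\le\Lambda$. The Lagrange condition is
$$Av=Fz+t\theta,\qquad z=Da,\quad a\in S.\tag{D.2}$$
The constraints have full rank on $U$, so $v$, $a$ and $t$ are $C^1$ functions of $c$.

For any $r$, take $h$ from (D.1) with $s=0$. Then $z\cdot r=h^\top Av\le\Lambda^2\|Mr\|$, and so $\|M^{-1}z\|\le\Lambda^2$. The vector with entries
$$\xi_i=M_i|f_i\cdot v|+|z_i|/M_i$$
thus satisfies $\|\xi\|\le2\Lambda^2$.

**Step 3: its derivative.** Let a dot denote differentiation in a direction $h$, so that $\dot u=F^\top h$. Differentiating the constraints gives
$$\theta\cdot\dot v=0,\qquad F^\top\dot v-r\perp DS,\qquad\text{where }r=-\psi\circ\dot u\circ F^\top v.$$
Let $h'$ solve (D.1) for $(r,0)$. Then $\Delta=\dot v-h'$ is orthogonal to $FDS+\mathbb R\theta$. Differentiating (D.2) gives
$$A\dot v+F\omega\in FDS+\mathbb R\theta,\qquad\text{where }\omega=\dot u\circ(2u\circ F^\top v-\psi\circ z).$$
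Taking the inner product with $\Delta$ yields
$$\|\Delta\|_A^2=-\Delta^\top Ah'-(F^\top\Delta)\cdot\omega\le\|\Delta\|_A\big(\|h'\|_A+\|M^{-1}\omega\|\big).$$
Entrywise, $M_i|r_i|\le L\xi_iM_i|\dot u_i|$ and $|\omega_i|/M_i\le2L\xi_iM_i|\dot u_i|$. Therefore
$$\|(\nabla v)h\|_A\le2\|h'\|_A+\|M^{-1}\omega\|\le4L\Lambda\,\|\xi\circ MF^\top h\|.$$

Let $h_1,\dots,h_d$ be an $A$-orthonormal basis. Since $A\succeq M_i^2f_if_i^\top$, we have
$$\sum_j(M_if_i\cdot h_j)^2=M_i^2f_i^\top A^{-1}f_i\le1.$$
The trace of the square of an operator is at most its squared Hilbert–Schmidt norm, for any inner product. Hence
$$\operatorname{Tr}\big((\nabla v)^2\big)\le\sum_j\|(\nabla v)h_j\|_A^2\le16L^2\Lambda^2\|\xi\|^2\le64L^2\Lambda^6.\tag{D.3}$$

**Step 4: integration by parts.** Let $\chi=(1-2d^2\operatorname{dist}(c,\mathcal G))_+$, and let $V=\chi v$, extended by zero. The field $V$ is Lipschitz and has compact support in $U$. Put $\Psi=c\cdot V-\operatorname{div}V$. The Gaussian divergence identities [13, Sec. 1.3] state that, for Lipschitz $\phi$,
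$$\mathbb E[\Psi\phi]=\mathbb E[V\cdot\nabla\phi],\qquad\mathbb E\Psi^2=\mathbb E\|V\|^2+\mathbb E\operatorname{Tr}\big((\nabla V)^2\big).$$

We have
$$\operatorname{Tr}\big((\nabla V)^2\big)=\chi^2\operatorname{Tr}\big((\nabla v)^2\big)+2\chi\,\nabla\chi\cdot(\nabla v)v+(\nabla\chi\cdot v)^2.$$
The last two terms vanish almost everywhere on $\mathcal G$. Elsewhere they are $O(d^4)$, by (D.3) and $\|v\|_A\le\Lambda$. Their expectation is therefore $o(1)$, and
$$\mathbb E\Psi^2\le66L^2\Lambda^6.\tag{D.4}$$

By construction $WDF^\top V=0$. Thus $\mathbb E[\Psi\,g(Wx)]=0$ for every smooth compactly supported $g$. By density, this holds whenever $g(Wx)$ is square integrable. Any other $g$ has infinite error.

It remains to correlate $\Psi$ with the label. Write $\nu=\theta\cdot c$. For regression, $\mathbb E[\Psi y]=\mathbb E\chi=1-o(1)$. For classification, let $\phi=\max(-1,\min(1,d\,\nu))$. Then
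$$\mathbb E[\Psi\phi]=d\,\mathbb E\big[\chi\mathbf 1_{|\nu|<1/d}\big]\ge d\big(\mathbb P(|\nu|<1/d)-\mathbb P(c\notin\mathcal G)\big)=\sqrt{2/\pi}-o(1).$$
Since $\mathbb E(y-\phi)^2=o(1)$, the bound (D.4) lets us replace $\phi$ by $y$.

In both cases $\mathbb E[\Psi\,(y-g(Wx))]\ge\frac12$. By Cauchy–Schwarz,
$$\mathbb E\big(y-g(Wx)\big)^2\ge\frac1{4\,\mathbb E\Psi^2}\ge\frac{(\zeta\eta)^6}C.\qquad∎$$

## E Random first layers

*Proof of Theorem 2.* Assume (F1), and assume (F2) with parameter $\frac12$ in place of $\delta$. Fix $c$ such that $\|c\|\le2\sqrt d$ and $B=B(c)$ has at most $m$ elements. Let $\tilde D$ be $D$ with its entries on $B$ replaced by one. Every $z\in DS+\mathbb R^B$ has the form
$$z=\tilde DW^\top\alpha+z',\qquad\alpha\in\mathbb R^K,\ z'\in\mathbb R^B.$$

Let $\Pi$ be the projection onto the orthogonal complement of $\theta$ and the vectors $f_i$, $i\in B$. By (A.1) and (F1), the matrix $\Pi F\tilde D$ has at least $d-m-1$ singular values of size at least $\zeta^2/(2LC_0)$. By rotational invariance of $W$,
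$$X:=\|Fz+t\theta\|\ge\|\Pi F\tilde DW^\top\alpha\|\ge\frac{\zeta^2}{2LC_0}\|\Gamma\alpha\|,$$
where $\Gamma$ is a $(d-m-1)\times K$ standard Gaussian matrix.

With probability $1-e^{-\Omega(d)}$ over $W$, the usual Gaussian singular value bounds give $s_{\min}(\Gamma)\ge\delta\sqrt d/4$ and $\|W\|\le3\sqrt p$. Then $\|\tilde DW^\top\alpha\|\le CX/(\zeta^2\delta)$. By (F2),
$$\|(z',t)\|\le C\|Fz'+t\theta\|\le C\big(X+C_0\|\tilde DW^\top\alpha\|\big).$$
So $c$ is $\eta$-regular with $\eta=\zeta^2\delta/C$.

By Lemma 4, Fubini's theorem and Markov's inequality, the hypothesis of Proposition 6 holds with high probability over $W$. Since $\zeta=\delta^{C_1}$, that proposition gives $\epsilon(W)\ge\delta^C$. ∎

## F The matching construction

For $z$ supported on $I$,
$$\sum_{i\in I}z_i\,\sigma^{-1}(x_i)=(Fz)\cdot c.$$
Any $d$ columns of $F$ almost surely form a basis, which proves part 3 of Theorem 1.

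If $\|Fz-\theta\|=\varrho<1$, the corresponding network has regression error $\varrho^2$. Its classification error is at most $\arcsin(\varrho)/\pi\le\varrho$. So part 2 follows from the next statement.

**Proposition 7.** *Let $0<h<H(\gamma)/\gamma$, and fix $\delta\le\delta_0(\gamma,h)$. With high probability, some $z$ with at most $K$ non-zero entries satisfies $\|Fz-\theta\|\le e^{-h/\delta}$.*

*Proof.* Fix $h'$ with $h<h'<H(\gamma)/\gamma$, and set
$$s=p-d+1,\qquad j=\lceil(\delta+\delta^2)d\rceil,\qquad T=s+j,\qquad\varpi=e^{-h'/\delta}.$$
Define $\varepsilon$ by $\mathbb P(|Z|\le\varepsilon)=\varpi$. For small $\delta$ we have $\varepsilon\le2\varpi$.

**Step 1: a Gaussian parametrisation of the solutions.** We couple $F$ with a standard Gaussian matrix $N=[N_1,N']\in\mathbb R^{p\times s}$, where $N_1$ is the first column. Given $F$ and $\theta$, take the $s-1$ columns of $N'$ to be independent standard Gaussian vectors in $\ker F$. Let
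$$N_1=g+\|g'\|\,\frac{F^+\theta}{\|F^+\theta\|},$$
where $F^+$ is the pseudo-inverse, $g$ is another such vector, and $g'\sim\mathcal N(0,I_d)$ is independent.

The law of $F$ is invariant under rotations of $\mathbb R^p$. Hence $\ker F$ is uniformly distributed. Given $\ker F$, the direction of $F^+\theta$ is uniform in $(\ker F)^\perp$. So $N_1\sim\mathcal N(0,I_p)$, independently of $\ker F$ and $N'$.

Now resample $N'$ from the law of a standard Gaussian $p\times(s-1)$ matrix conditioned on having range $\ker F$, independently of everything else given $\ker F$. Since the range of such a matrix is uniformly distributed, the resulting $N$ is standard Gaussian. For all $v\in\mathbb R^s$,
$$FNv=\lambda v_1\theta,\qquad\lambda=\frac{\|g'\|}{\|F^+\theta\|}.\tag{F.1}$$
By (F1), $\lambda\ge\sqrt d/C$ with high probability.

**Step 2: a second moment.** Let $dv$ be the uniform probability measure on the unit sphere of $\mathbb R^s$. Define
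$$Y=\sum_{|I|=T}\int\mathbf 1\{|(Nv)_i|\le\varepsilon\text{ for all }i\in I\}\,dv.$$
For standard Gaussians $Z,Z'$ with correlation $q$, let $R(q)=\mathbb P(|Z|\le\varepsilon,|Z'|\le\varepsilon)/\varpi^2$. Condition on $Z$. An interval of given length has the most Gaussian mass when centred, and $t\mapsto\mathbb P(|Z|\le t)$ is concave. It follows that
$$R(q)\le\min\{\varpi^{-1},(1-q^2)^{-1/2}\}.$$

We have $\mathbb EY^2/(\mathbb EY)^2=\mathbb E\,R(q)^\omega$. Here $\omega$ is the size of the intersection of two independent uniform $T$-subsets of $\{1,\dots,p\}$. Independently, $q$ has density $b_s(1-q^2)^{(s-3)/2}$ on $[-1,1]$, where $\frac12\le b_s\le\sqrt s$.

Use the second bound on $R$ for up to $s-3$ of the factors, and the first bound for the rest. This gives
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le2\sqrt s\,\big(1+\varpi^{-(j+3)}\,\mathbb P(\omega\ge s-2)\big).$$
If $\omega\ge s-2$, the two subsets differ by at most $j+2$ exchanges. Hence
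$$\mathbb P(\omega\ge s-2)\le\Big(\frac{ep}{j+2}\Big)^{2(j+2)}\binom pT^{-1}.$$
Consequently
$$\limsup_{d\to\infty}\frac1d\log\big(\varpi^{-(j+3)}\mathbb P(\omega\ge s-2)\big)\le(1+\delta)h'+C\delta\log\frac1\delta-\frac{H(\gamma(1-\delta-\delta^2))}{\gamma}.$$
The right side is negative for small $\delta$. By Cauchy–Schwarz, $\mathbb P(Y>0)\ge1/(4\sqrt s)$.

**Step 3: amplification.** Put $a=\gamma\delta^2/4$ and
$$X=\max_{\|v\|=1,\ |v_1|\ge a}\#\{i:|(Nv)_i|\le\varepsilon\}.$$
Integrating the density above over $a\le|q|\le2a$ shows that a uniform unit vector has $|v_1|\ge a$ with probability at least $ae^{-4a^2s}$. The law of $N$ is invariant under right multiplication by an independent Haar rotation. Therefore
$$\mathbb P(X\ge T)\ge\frac{ae^{-4a^2s}}{4\sqrt s}>e^{-8a^2p}.$$

Changing one row of $N$ changes $X$ by at most one. The bounded differences inequality thus bounds each tail of $X-\mathbb EX$ at distance $t$ by $e^{-2t^2/p}$. Taking $t=2ap$ shows that $\mathbb EX\ge T-2ap$. Taking $t=ap$ then shows that, with high probability,
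$$X\ge T-3ap\ge s+\delta d\ge p-K.$$

Let $v$ attain this maximum. By (F.1), the vector $\tilde z=Nv/(\lambda v_1)$ solves $F\tilde z=\theta$. At least $p-K$ of its entries have modulus at most $\varepsilon/(\lambda a)$. Setting them to zero gives $z$ with at most $K$ non-zero entries and
$$\|Fz-\theta\|\le\frac{C_0\sqrt p\,\varepsilon}{\lambda a}\le C\delta^{-2}e^{-h'/\delta}\le e^{-h/\delta},$$
provided $\delta$ is small enough. The constants in this appendix depend only on $\gamma$. ∎
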